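\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\setC}{\mathcal{C}}

\title{How hard is it to prove that adversarial examples are inevitable?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shafahi, Huang, Studer, Feizi and Goldstein showed that every classifier on the unit cube is vulnerable to adversarial examples unless the data are highly concentrated. Their argument imports the Gaussian isoperimetric inequality, whose usual proofs need a limit theorem, a diffusion, or infinitely many symmetrizations. Is any of this machinery necessary? We give a self-contained proof that uses polar coordinates, induction on the number of pixels, and the fact that two separated subsets of a circle leave two gaps. It yields the strongest form of their bound, for every $\ell_p$-norm with $p>0$, and the same method proves their theorem on the sphere. We also correct a factor of two in the exponent of their simplified formula, which is false as printed.
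\end{abstract}

\section{Introduction}

Small changes to an image can change the label that a classifier gives it. \citet{shafahi} proved that, for many data distributions, no classifier avoids this. Their main result (their Theorem 2) concerns images with $n$ pixels in $[0,1]$. As an example, suppose that a class has density at most $U_c$ and that its label is assigned to at most half of the cube. Then a random image from the class is both correctly labeled and immune to perturbations of $\ell_2$-norm $\epsilon$ with probability at most
\[
U_c\,\frac{e^{-\pi\epsilon^2}}{2\pi\epsilon}.
\]
Nearly all the difficulty lies in one cited result, the Gaussian isoperimetric inequality. How much work does the theorem take if nothing of that kind may be cited?

This paper gives a complete proof in Sections \ref{plane} and \ref{cube}. We first treat two sets in the Gaussian plane by matching circles about the origin in pairs. Each pair gives an elementary inequality between arc lengths, and one integration gives the sharp planar bound. Applying that bound once per pixel gives the theorem.

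Section \ref{sphere} carries the method over to the sphere. Section \ref{strength} compares our statement with the original, in which the exponent above is printed with $2\pi$ in place of $\pi$. We show by a counterexample that the printed value cannot hold.

\subsection{Background: a brief history of the proof}

\citet{shafahi} follow \citet[Proposition 2.8]{ledoux} in mapping Gaussian space onto the cube. The Gaussian isoperimetric inequality is due to \citet{sudakov} and \citet{borell}, who obtained it from the spherical inequality of \citet{levy} and \citet{schmidt} by letting the dimension tend to infinity. \citet{ehrhard} proved it by repeated symmetrization in Gaussian space.

The simplest earlier proofs that we know go through a functional inequality. \citet{bobkov} derives it from a two-point inequality and the central limit theorem. \citet{bakry} use the Ornstein--Uhlenbeck semigroup, while \citet{capitaine} and \citet{barthe} use stochastic calculus. Recent refinements for the cube also rest on Bobkov's method \citep{yu}. Quicker arguments give concentration with weaker constants. For example, the method of \citet{maurey} gives $2U_ce^{-\pi\epsilon^2/2}$ in the example above.

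Several of our ingredients are borrowed. Replacing slices by half-lines is Ehrhard's symmetrization, and its use to reduce a product space to two dimensions is well known; see \citet{barthe} and \citet{ros}. This is the closest earlier work. Slicing by concentric circles underlies circular rearrangement, which \citet{barchiesi} recently applied to Gaussian perimeter. Matching the sections of two sets is familiar from proofs of the Brunn--Minkowski inequality \citep{gardner}. The inequalities below are all known. Our contribution is the direct proof of Lemma \ref{planeLemma} and of its spherical analogue, of which we know no earlier appearance.

\subsection{Notation}

Let $\Phi$ be the standard normal distribution function and let $Q=1-\Phi$. The cube $[0,1]^n$ carries Lebesgue measure $\vol$, and the plane carries the standard Gaussian measure $\gamma$. In either space we record the size of a set $E$ by its \emph{quantile}
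\[
q(E)=\Phi^{-1}(\text{measure of }E)\in[-\infty,\infty].
\]
Complements satisfy $q(E^c)=-q(E)$. We write $\dist(A,B)$ for the infimum of the Euclidean distances between points of $A$ and points of $B$. For $0<p\le\infty$ we put $p^*=\min(p,2)$ and use the standard comparison
\begin{equation}\label{norms}
\|z\|_p\le n^{1/p^*-1/2}\|z\|_2,\qquad z\in\R^n.
\end{equation}

\section{Problem setup}

A classifier is a measurable map $\setC:[0,1]^n\to\{1,\dots,m\}$. Fix a class $c$. Its images are drawn from a probability density $\rho_c$ with supremum $U_c<\infty$, and the region that receives its label has volume $f_c=\vol\{\setC=c\}$.

\begin{definition}
A point $x$ from class $c$ is \emph{$\epsilon$-vulnerable} in the $\ell_p$-norm if some $\hat x\in[0,1]^n$ satisfies $\setC(\hat x)\ne c$ and $\|x-\hat x\|_p\le\epsilon$.
\end{definition}

Thus a vulnerable point is misclassified already or has an adversarial example within distance $\epsilon$. All other points are far from the set $\{\setC\neq c\}$. Our task is to show that two sets that are far apart cannot both be large.

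\section{The simple case: two sets in the plane}\label{plane}

The only isoperimetric fact that we start from concerns a circle.

\begin{lemma}[Two gaps]\label{gaps}
If two nonempty Borel subsets of a circle are at angular distance at least $\delta>0$, then together they cover at most a fraction $1-\delta/\pi$ of the circle.
\end{lemma}

\begin{proof}
Pass to the closures and pick a point in each. Along each of the two arcs from the first point to the second, take the last point of the first set and the next point of the second set. The open arc between them misses both sets and spans an angle of at least $\delta$.
\end{proof}

To use this in the plane, we need sets that are sure to meet the relevant circles.

\begin{definition}
A Borel subset of $\R^2$ is a \emph{lower set} if it contains the downward vertical ray from each of its points. It is an \emph{upper set} if it contains the upward ray from each of its points.
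\end{definition}

The complement of a lower set is an upper set. Moving a point down cannot increase its distance to a lower set, and cannot decrease its distance to an upper set.

\begin{lemma}[Separated sets in the plane]\label{planeLemma}
Let $A$ be a lower set and $B$ an upper set, disjoint and of positive measure. If $\dist(A,B)\ge d\ge0$, then
\[
q(A)+q(B)\le -d.
\]
\end{lemma}

\begin{proof}
For $d=0$ this says that $\gamma(A)+\gamma(B)\le1$, so let $d>0$.

\medskip\noindent\emph{Case 1: $t:=\dist(0,B)\ge d$.}
Put $s=t-d\geq 0$, and enlarge $A$ to $\{z:\dist(z,B)\ge d\}$. This is a lower set containing the origin, so it meets every circle about the origin. The upper set $B$ meets every such circle of radius greater than $t$. Write $\theta_E(r)$ for the fraction of the circle of radius $r$ that lies in a set $E$.

Fix $u>0$. Let the points $(s,u)$ and $(t,u)$ have radii $r,R$ and polar angles $\beta>\beta'$. They are exactly $d$ apart, and the distance between points on these two circles increases strictly with the angle between them. Hence the directions occupied by $A$ at radius $r$ and by $B$ at radius $R$ are at least $\beta-\beta'$ apart. Lemma \ref{gaps} gives $\theta_A(r)+\theta_B(R)\le1-(\beta-\beta')/\pi$. The half-planes $H_\tau=\{z:z_1>\tau\}$ have $\theta_{H_s}(r)=\beta/\pi$ and $\theta_{H_t}(R)=\beta'/\pi$, so this reads
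\begin{equation}\label{arcs}
\theta_{A^c}(r)-\theta_{H_s}(r)\ \ge\ \theta_B(R)-\theta_{H_t}(R).
\end{equation}

Now integrate against $ue^{-u^2/2}\,du$. In polar coordinates, for any $\tau\ge0$,
\[
\int_0^\infty\theta_E\big(\sqrt{\tau^2+u^2}\big)\,ue^{-u^2/2}\,du
=e^{\tau^2/2}\,\gamma\big(E\cap\{\|z\|_2\ge\tau\}\big).
\]
Since $H_s$ lies in $\{\|z\|_2\ge s\}$, and $B$ and $H_t$ lie in $\{\|z\|_2\ge t\}$, we obtain
\begin{equation}\label{integrated}
e^{s^2/2}\big(\gamma(A^c)-Q(s)\big)\ \ge\ e^{t^2/2}\big(\gamma(B)-Q(t)\big).
\end{equation}

Define $h\in\R$ by $\gamma(B)=Q(t+h)$. For either sign of $h$, the quantity
\[
e^{\tau^2/2}\big(Q(\tau+h)-Q(\tau)\big)=-\frac1{\sqrt{2\pi}}\int_0^h e^{-\tau v-v^2/2}\,dv
\]
is nondecreasing in $\tau$. The right side of \eqref{integrated} is its value at $t$, and so is at least its value at $s$. Therefore $\gamma(A^c)\ge Q(s+h)$, which says that $q(A)\le s+h$. Adding $q(B)=-t-h$ proves the claim.

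\medskip\noindent\emph{Case 2: $a:=\dist(0,A)\ge d$.}
Reflect in the horizontal axis and exchange the roles of $A$ and $B$. This is Case 1.

\medskip\noindent\emph{Case 3: $a<d$.}
We split the gap at the origin. The lower set $E=\{z:\dist(z,A)\le a\}$ contains $A$ and the origin, and
\[
\dist(E,B)\ge d-a>0,\qquad \dist(A,E^c)\ge a.
\]
Case 1 gives $q(E)+q(B)\le-(d-a)$. Case 2 (or disjointness, if $a=0$) gives $q(A)+q(E^c)\le-a$. Add these and use $q(E)+q(E^c)=0$.
\end{proof}

\section{What about $n$ pixels?}\label{cube}

A subset of the cube can be drawn in the plane. One axis records the first pixel, and the other records the size of the slice formed by the remaining pixels.

\begin{lemma}[Separated sets in the cube]\label{cubeLemma}
Disjoint compact sets $A,B\subset[0,1]^n$ of positive volume satisfy
\[
q(A)+q(B)\le-\sqrt{2\pi}\,\dist(A,B).
\]
\end{lemma}

\begin{proof}
We use induction on $n$. For $n=0$ the cube is one point, of volume 1, and no such pair exists. Let $n\ge1$. For $x\in\R$ put $A_x=\{w\in[0,1]^{n-1}:(\Phi(x),w)\in A\}$, define $B_x$ likewise, and set
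\[
A^*=\{(x,y)\in\R^2:y<q(A_x)\},\qquad B^*=\{(x,y)\in\R^2:y>-q(B_x)\}.
\]
These are a lower set and an upper set. By Fubini's theorem, $\gamma(A^*)=\int\vol(A_x)\,d\Phi(x)=\vol(A)$, and likewise $\gamma(B^*)=\vol(B)$.

Take $(x,y)\in A^*$ and $(x',y')\in B^*$, so that $A_x$ and $B_{x'}$ have positive volume. Then
\[
|x-x'|\ge\sqrt{2\pi}\,|\Phi(x)-\Phi(x')|
\qquad\text{and}\qquad
|y-y'|\ge\sqrt{2\pi}\,\dist(A_x,B_{x'}).
\]
The first inequality holds because $0<\Phi'\le1/\sqrt{2\pi}$. The second is trivial if the two slices meet. Otherwise it follows from $y'-y>-q(A_x)-q(B_{x'})$ and the induction hypothesis. By Pythagoras,
\[
|\Phi(x)-\Phi(x')|^2+\dist(A_x,B_{x'})^2\ge\dist(A,B)^2.
\]
Hence $\dist(A^*,B^*)\ge\sqrt{2\pi}\,\dist(A,B)>0$, and Lemma \ref{planeLemma} finishes the proof.
\end{proof}

The main theorem follows at once.

\begin{theorem}[Vulnerability on the cube]\label{main}
Let $f_c<1$, $0<p\le\infty$ and $\epsilon>0$. Put $\alpha=\Phi^{-1}(1-f_c)$ and $\eta=n^{1/2-1/p^*}\epsilon$. A point drawn from $\rho_c$ is $\epsilon$-vulnerable in the $\ell_p$-norm with probability at least
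\begin{equation}\label{tight}
1-U_c\,Q\big(\alpha+\sqrt{2\pi}\,\eta\big).
\end{equation}
In particular, if $f_c\le\frac12$, this probability is at least
\begin{equation}\label{clean}
1-U_c\,\frac{\exp(-\pi n^{1-2/p^*}\epsilon^2)}{2\pi\epsilon\, n^{1/2-1/p^*}}.
\end{equation}
\end{theorem}

\begin{proof}
Let $A$ be the closure of $\{\setC\ne c\}$, so that $q(A)\ge\alpha$, and let $B=\{x\in[0,1]^n:\dist(x,A)\ge\eta\}$. A point outside $B$ is at Euclidean distance less than $\eta$ from a point of $\{\setC\neq c\}$, so it is $\epsilon$-vulnerable by \eqref{norms}. Either $B$ has volume zero, or Lemma \ref{cubeLemma} gives $q(B)\le-\alpha-\sqrt{2\pi}\,\eta$. In both cases
\[
\int_B\rho_c\le U_c\vol(B)\le U_c\,Q\big(\alpha+\sqrt{2\pi}\,\eta\big),
\]
which proves \eqref{tight}. If $f_c\le\frac12$, then $\alpha\ge0$, and \eqref{clean} follows by taking $z=\sqrt{2\pi}\,\eta$ in
\begin{equation}\label{mills}
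Q(z)\le\frac1{\sqrt{2\pi}}\int_z^\infty\frac vz\,e^{-v^2/2}\,dv=\frac{e^{-z^2/2}}{\sqrt{2\pi}\,z}.
\end{equation}
\end{proof}

\section{Does the same idea work on the sphere?}\label{sphere}

It does, and so Theorem 1 of \citet{shafahi} needs no imported inequality either. Give $\Sph^k\subset\R^{k+1}$, $k\ge1$, its geodesic distance and its uniform probability measure $\sigma$. For $|\tau|\le\pi/2$, the cap $\{z_1>\sin\tau\}$ has measure
\[
Q_k(\tau)=b_k\int_\tau^{\pi/2}\cos^{k-1}v\,dv,
\]
where $b_k$ is a normalizing constant. Define $q_k(E)\in[-\pi/2,\pi/2]$ by $\sigma(E)=Q_k(-q_k(E))$. The next lemma is the inequality of L\'evy and Schmidt. Appendix \ref{sphereProof} proves it by matching circles.

\begin{lemma}[Separated sets on the sphere]\label{sphereLemma}
Disjoint compact sets $A,B\subset\Sph^k$ of positive measure satisfy $q_k(A)+q_k(B)\le-\dist(A,B)$.
\end{lemma}

\begin{theorem}[Vulnerability on the sphere]
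Let $n\ge2$ and $\epsilon>0$. Suppose that a classifier on $\Sph^{n-1}$ gives the label $c$ to at most half of the sphere, and that class $c$ has density at most $V_c$ with respect to $\sigma$. A point drawn from this class is $\epsilon$-vulnerable in the geodesic distance with probability at least
\[
1-\tfrac12V_c\exp\big(-\tfrac{n-1}2\epsilon^2\big).
\]
\end{theorem}

\begin{proof}
Put $k=n-1$. Let $A$ be the closure of $\{\setC\ne c\}$ and let $B=\{x:\dist(x,A)\ge\epsilon\}$. Points outside $B$ are vulnerable, and $B$ has probability at most $V_c\,\sigma(B)$. If $\sigma(B)>0$, Lemma \ref{sphereLemma} gives $\epsilon<\pi/2$ and $\sigma(B)\le Q_k(\epsilon)$. In the integral for $Q_k(\epsilon)$, substitute $\cos v=\cos\epsilon\cos\psi$ with $0\le\psi\le\pi/2$. Then $v\ge\psi$, so $dv/d\psi=\cos\epsilon\sin\psi/\sin v\le\cos\epsilon$. This gives the standard cap estimate
\[
Q_k(\epsilon)\le Q_k(0)\cos^k\epsilon\le\tfrac12e^{-k\epsilon^2/2}.\qedhere
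\]
\end{proof}

The original statement has the larger constant $\sqrt{\pi/8}$ in place of $\frac12$, and so follows from this one.

\section{Discussion: Is this the theorem at full strength?}\label{strength}

\paragraph{The tight bound.}
Formula \eqref{tight} is exactly the bound supplied by the first inequality in Lemma 3 of \citet{shafahi}. For $p\ge2$ it is the strengthening that they record after their Theorem 2. The constant $\sqrt{2\pi}$ in it is optimal. To see this, take $p=2$, uniform data, and $\{\setC=c\}=\{x_1>\frac12\}$. For small $\epsilon$ the invulnerable points have volume $\frac12-\epsilon$, whereas $Q(\kappa\epsilon)=\frac12-\kappa\epsilon/\sqrt{2\pi}+O(\epsilon^3)$.

\paragraph{The printed exponent.}
The simplified formula in their Theorem 2 has $\exp(-2\pi\eta^2)$ where \eqref{clean} has $\exp(-\pi\eta^2)$. The difference comes from the last step of their Appendix A, where the tail estimate \eqref{mills} is written without the halving in the exponent.

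No proof can give the printed version. Take uniform data, so that $U_c=1$, and assign the label $c$ exactly when $\sum_ix_i>n/2$, so that $f_c=\frac12$. Let $p=2$ and $\epsilon=2$. A permitted perturbation changes $\sum_ix_i$ by at most $2\sqrt n$, so no point with $\sum_ix_i>n/2+2\sqrt n$ is vulnerable. Each pixel has variance $1/12$. By the central limit theorem, the volume of these points tends to
\[
Q(\sqrt{48})\ \ge\ \frac{\sqrt{48}}{49}\cdot\frac{e^{-24}}{\sqrt{2\pi}}\ >\ 2\cdot10^{-12},
\]
where we used the standard bound $Q(z)\ge z\,\Phi'(z)/(1+z^2)$. The printed formula would make this volume at most $e^{-8\pi}/(4\pi)<10^{-12}$ for every $n$.

\section{So\dots is the proof simpler?}

A fair comparison counts everything needed to reach \eqref{tight}. The routes of Bobkov and of Bakry and Ledoux first establish a nonlinear gradient inequality for smooth functions. One does so by a two-point calculation, tensorization and the central limit theorem, and the other by differentiating along a semigroup and passing to its long-time limit. Both must then approximate indicator functions to obtain a bound on perimeter, integrate that bound along a growing family of neighborhoods, and transfer the result to the cube.

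The proof in Sections \ref{plane} and \ref{cube} works throughout with two sets at a finite distance, which is the situation that an adversary presents. It needs no functional inequality, no notion of perimeter, and no smoothing or limiting procedure. What remains is the two-gap observation, one integral in polar coordinates, and an induction by Fubini and Pythagoras.

\appendix

\section{Proof of Lemma \ref{sphereLemma}}\label{sphereProof}

This appendix is not needed for Theorem \ref{main}. We use induction on $k$. The case $k=1$ is Lemma \ref{gaps}, so let $k\ge2$. Call a Borel subset of $\Sph^k$ \emph{lower} if, along with each point $z$, it contains every $z'\in\Sph^k$ with $z_1'=z_1$ and $z_2'\le z_2$. Define \emph{upper} sets by reversing the inequality. Membership in such sets depends only on $(z_1,z_2)$.

\paragraph{Slicing.}
Discard the two points $\pm e_1$, and write every other point as $(x,\sqrt{1-x^2}\,\omega)$ with $\omega\in\Sph^{k-1}$. Replace the slices $A_x,B_x\subset\Sph^{k-1}$ by the caps
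\[
\{\omega_1<\sin q_{k-1}(A_x)\}\qquad\text{and}\qquad\{\omega_1>-\sin q_{k-1}(B_x)\}.
\]
This produces a lower set and an upper set with the same measures as $A$ and $B$. If the caps replacing $A_x$ and $B_{x'}$ are nonempty, they are at least as far apart as $A_x$ and $B_{x'}$ were. This is trivial when the slices meet, and is the induction hypothesis otherwise. For fixed $x$ and $x'$, distance in $\Sph^k$ increases with the distance between $\omega$ and $\omega'$. So the new sets are at least as far apart as the old ones, and it suffices to prove Lemma \ref{planeLemma} on $\Sph^k$, with $q_k$ in place of $q$.

Let $e_3$ play the role of the origin. The distance from $z$ to a lower set depends only on $(z_1,z_2)$ and is nondecreasing in $z_2$, because this holds for the distance to each of its slices. For an upper set it is nonincreasing. Cases 2 and 3 therefore carry over unchanged, using the reflection $z_2\mapsto-z_2$. It remains to treat Case 1, where $t=\dist(e_3,B)\ge d>0$. As before, put $s=t-d$ and enlarge $A$ to the lower set $\{z:\dist(z,B)\ge d\}$, which contains $e_3$.

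\paragraph{Matching circles.}
Call $w=\sqrt{1-z_1^2-z_2^2}$ the \emph{height} of $z$. Under $\sigma$, the height has density $(k-1)w^{k-2}$ on $(0,1)$, and the polar angle of $(z_1,z_2)$ is uniform and independent of it. For $0<w<1$, the points of $\Sph^k$ of the form $(z_1,z_2,w,0,\dots,0)$ make up a circle. Let $\theta_E(w)$ be the fraction of this circle that lies in $E$. The supremum of the height on $B$ is $\cos t$, and so $t<\pi/2$. Moving $z_2$ down or up shows that $A$ meets all of these circles and that $B$ meets those of height less than $\cos t$.

For $0<u<1$, the two points
\[
\big(\sin\tau,\ \sqrt{1-u^2}\cos\tau,\ u\cos\tau,\ 0,\dots,0\big),\qquad \tau=s,t,
\]
are exactly $d$ apart and lie on the boundaries of the caps $H_\tau=\{z_1>\sin\tau\}$. As in \eqref{arcs}, Lemma \ref{gaps} gives
\[
\theta_{A^c}(u\cos s)-\theta_{H_s}(u\cos s)\ \ge\ \theta_B(u\cos t)-\theta_{H_t}(u\cos t).
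\]
Integrate against $(k-1)u^{k-2}\,du$. The height is at most $\cos s$ on $H_s$, and at most $\cos t$ on $B$ and $H_t$, so
\[
\frac{\sigma(A^c)-Q_k(s)}{\cos^{k-1}s}\ \ge\ \frac{\sigma(B)-Q_k(t)}{\cos^{k-1}t}.
\]

Write $\sigma(B)=Q_k(t+h)$ with $|t+h|<\pi/2$, so that $-\pi<h<\pi/2$, and extend $Q_k$ by the value 1 on $[-\pi,-\pi/2]$. For $0\le\tau\le t$,
\[
\frac{Q_k(\tau+h)-Q_k(\tau)}{\cos^{k-1}\tau}=-b_k\int_0^h\max(\cos v-\tan\tau\sin v,\,0)^{k-1}\,dv.
\]
This is nondecreasing in $\tau$, because $\sin v$ has the sign of $h$ in the range of integration. Hence $\sigma(A^c)\ge Q_k(s+h)$. Since $\sigma(A^c)<1$, we have $s+h>-\pi/2$ and $q_k(A)\le s+h$. Adding $q_k(B)=-t-h$ completes the proof. \qed

\end{document}
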